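# Model-Based Reinforcement Learning at the Cover Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long one trajectory must be before the Markov model fitted to it can replace the true dynamics in Dynamic Programming. For every finite reversible chain we prove that, at any fixed small accuracy, the answer is the cover time up to constants independent of the chain. After $O(\varepsilon^{-2}t_{\rm cov})$ steps the empirical generator has relative error $\varepsilon$ in the energy norm, and so it gives the value functions of all rewards, discount factors and exit sets at once. This extends the blanket time theorem of Ding, Lee and Peres from the visit counts to the whole model. The upper bound has a version for every irreducible chain. We apply it to the finite-difference chain of step $\delta$ of a diffusion whose drift and covariance are unknown and whose control action is known. The learned value function converges uniformly with a polylogarithmic number of visits per grid point, where earlier bounds ask for $\delta^{-2}$.

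## 1 Introduction to RL on fine grids

A model-based Reinforcement Learning (RL) algorithm fits a Markov model to the observed transitions, then solves the control problem of the model as though it were exact. We ask how many transitions this requires. The question comes from continuous stochastic control, where the *state* follows

$$dx=\big(f(x)+g(x,u)\big)dt+\sigma(x)dw \tag{1}$$

until its *exit time* $T$ from an open set $O$, and one looks for the *value function*

$$V(x)=\sup_{u(\cdot)}E_x\Big[\int_0^T\beta e^{-\beta t}r(x(t),u(t))dt+e^{-\beta T}R(x(T))\Big],\qquad \beta>0. \tag{2}$$

Kushner's method [Kus90] replaces the diffusion by a chain on a grid of step $\delta$. Munos and Bourgine [MB97] estimate the transition probabilities of such a chain. Their convergence theorem fixes $\delta$ and then lets the number of samples grow. It does not say how the two limits may be combined.

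One would expect a high price. After $N$ visits to a grid point, the error in its mean step is of order $\delta N^{-1/2}$, while the mean step itself is of order $\delta^2$. So the learned drift is mostly noise until $N\gg\delta^{-2}$. Accordingly, the bounds we know multiply the number of states by the horizon [AMK13, PW21, LWCC24] or by the relaxation time [HKL+19], and both are of order $\delta^{-2}$.

We show that this factor can be removed. A trajectory leaves each set as often as it enters it, and this makes the errors cancel. For reversible chains, the need to visit every state is the only obstacle to learning the model.

*Section 2* states this result for general finite chains. *Section 3* deduces the accuracy of the RL algorithm, gives a matching lower bound, and returns to (1). The proofs are in *appendices A* and *B*. Our setting is narrower than that of [MB97] in two respects: the data are transitions of the chain itself, and the way in which the control modifies the unknown dynamics is known.

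## 2 The empirical model

Let $P$ be an irreducible transition matrix on a finite set $S$, with $|S|\ge2$ and invariant law $\pi$. Put $\mu(x,y)=\pi(x)P(x,y)$. For a function $\phi$ on $S$ write
$$\Delta\phi(x,y)=\phi(y)-\phi(x),\qquad \bar\phi(x,y)=\tfrac12(\phi(x)+\phi(y)).$$
The generator is described by the bilinear form $B$, whose diagonal is the *energy*:

$$B(\phi,\psi)=\langle\phi,(I-P)\psi\rangle_\pi,\qquad \mathcal E(\phi)=B(\phi,\phi)=\tfrac12\sum\mu\,(\Delta\phi)^2 .$$

The *symmetrized chain* has transition probabilities $(\mu(x,y)+\mu(y,x))/2\pi(x)$, and equals $P$ when $P$ is reversible. Let $t_{\rm cov}$ be its *cover time*, the expected time to visit all states from the worst initial state. Let $t_{\rm com}$ be its largest commute time and $t_{\rm rel}$ the inverse of its spectral gap. One has (see [LP17])

$$\tfrac12t_{\rm com}\le t_{\rm cov}\le t_{\rm com}(1+\ln|S|),\qquad t_{\rm com}\le 2t_{\rm rel}/\min\pi. \tag{3}$$

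For a function $\omega$ of pairs, put $\|\omega\|_\mu^2=\sum\mu\,\omega^2$. The *asymmetry* of $P$ is the least $\Lambda\ge1$ such that

$$\Big|\sum_{x,y}\mu(x,y)h(x)\omega(x,y)\Big|\le\Lambda\,\mathcal E(h)^{1/2}\|\omega\|_\mu \tag{4}$$

whenever $\pi(h)=0$ and $\omega(y,x)=-\omega(x,y)$. The sum in (4) equals

$$-\tfrac12\sum\mu\,\Delta h\,\omega+\tfrac12\sum\big(\mu(x,y)-\mu(y,x)\big)\bar h\,\omega, \tag{5}$$

so $\Lambda=1$ for every reversible chain.

We observe $X_0,\dots,X_n$, from an arbitrary initial state. Let $\nu$ be the last time $k\le n$ at which $X_k=X_0$. The *empirical model* is

$$\tilde\mu(x,y)=\frac1\nu\#\{k<\nu:X_k=x,\ X_{k+1}=y\},\qquad \tilde\pi(x)=\sum_y\tilde\mu(x,y),\qquad \tilde P(x,y)=\frac{\tilde\mu(x,y)}{\tilde\pi(x)}.$$

The path $X_0,\dots,X_\nu$ is closed, so $\tilde\pi$ is invariant for $\tilde P$. Let $\tilde B$ and $\tilde{\mathcal E}$ be the corresponding forms.

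**Theorem 1 (Accuracy of the model at the cover time)** *There is a universal constant $C$ with the following property. Let $\varepsilon,\eta\in(0,\frac12)$ and $\theta=t_{\rm cov}+t_{\rm com}\ln(1/\eta)$. If $n\ge C\theta/\varepsilon^2$, then with probability at least $1-\eta$ the model is well defined and*

*(i) $|\tilde\pi(x)-\pi(x)|\le\varepsilon\,\pi(x)$ for all $x$;*

*(ii) $|\tilde{\mathcal E}(\phi)-\mathcal E(\phi)|\le\varepsilon\,\mathcal E(\phi)$ for all $\phi$.*

*If $n\ge C\Lambda^2\theta/\varepsilon^2$, then on the same event*

*(iii) $|\tilde B(\phi,\psi)-B(\phi,\psi)|\le\varepsilon\,\mathcal E(\phi)^{1/2}\mathcal E(\psi)^{1/2}$ for all $\phi,\psi$.*

**Remark 1** *For reversible chains, (i) is a quantitative form of the blanket time theorem, conjectured in [WZ96] and proved in [DLP12]. The new statements are (ii) and (iii). They say that the edges crossed by the walk form a spectral approximation of the chain, in the undirected sense of [SS11] and in the directed sense of [CKP+17]. Statement (iii) is needed even for reversible $P$, because $\tilde P$ is in general not reversible.*

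**Remark 2** *By the min-max principle, (i) and (ii) give all the eigenvalues of $I-P$, for reversible $P$, within a factor $1\pm O(\varepsilon)$. The bound of [HKL+19] for the spectral gap alone is $t_{\rm rel}/\min\pi$ steps, up to logarithms. By (3), $t_{\rm cov}$ never exceeds this by more than a logarithm. On grids it is smaller by a power of $|S|$.*

## 3 The reinforcement learning algorithm

A *task* consists of a set $O\subset S$, a discount factor $\gamma=1/(1+\lambda)$ with $\lambda>0$, a running reward $r(x,u)$, a boundary reward $R$, and matrices $A^u$. The control $u$ ranges over a compact set, the data are continuous in $u$, and the transition matrix under $u$ is $P+A^u$. The learner knows the task but not $P$. Policy evaluation is the case of a single control with $A^u=0$.

The Dynamic Programming equation $V=\max_u[(1-\gamma)r+\gamma(P+A^u)V]$ reads

$$(\lambda+I-P)V=F(V)\ \text{ on }O,\qquad V=R\ \text{ outside }O,\qquad F(\phi)=\max_u\,[\lambda r(\cdot,u)+A^u\phi]. \tag{6}$$

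The algorithm solves (6) with $\tilde P$ in place of $P$. Call its solution $\tilde V$. Let $\tilde u$ be a feedback control that attains the maximum in $F(\tilde V)$, and let $V^{\tilde u}$ be the true value of $\tilde u$. We measure errors in the norm

$$\|\phi\|_\lambda^2=\|\phi\|_\pi^2+\mathcal E(\phi)/\lambda .$$

On a grid this is the $H^1$ norm, so it controls the gradient from which the feedback is computed. Call a task *admissible* if

$$\big\|\max_u|A^u\phi|\big\|_\pi^2\le2\lambda\,\mathcal E(\phi)\quad\text{for all }\phi. \tag{7}$$

Every evaluation task is admissible. Put $r_{\max}=\max_u|r(\cdot,u)|$.

**Theorem 2 (Accuracy of the algorithm)** *There is a universal constant $C$ such that:*

*(a) If (i)–(iii) hold with $\varepsilon\le1/10$, then for every admissible task $\tilde V$ exists, is unique, and*
$$\|\tilde V-V\|_\lambda+\|V^{\tilde u}-V\|_\lambda\le C\varepsilon\big(\|V\|_\lambda+\|r_{\max}\|_\pi\big).$$
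*When $R=0$, one has $\|V\|_\lambda\le4\|r_{\max}\|_\pi$.*

*(b) Fix in advance one admissible task with $O\ne S$. If $n\ge C\theta$ then, whatever $\Lambda$, with probability at least $1-2\eta$,*
$$\|\tilde V-V\|_\lambda+\|V^{\tilde u}-V\|_\lambda\le C\sqrt{t_{\rm com}/(\eta n)}\;\|V\|_\lambda .$$

For a reversible chain, $O(\varepsilon^{-2}t_{\rm cov})$ steps thus solve all admissible tasks at once, including tasks chosen after seeing the data. The order $t_{\rm cov}$ is optimal in the neighbourhood of each such chain.

**Theorem 3 (Necessity of the cover time)** *Let $P$ be reversible. For $h\in\{\frac12,1\}^S$, the chain $P_h=I+\mathrm{diag}(h)(P-I)$ is reversible, with invariant law $\pi_h$ and cover time in $[t_{\rm cov},2t_{\rm cov}]$. If $n<t_{\rm cov}/2$, there is an initial state with the following property. For every estimator $\hat V$ of the value functions there is an $h$ such that, with probability at least $1/4$ under $P_h$, some evaluation task with $R=0$ has*
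$$\|\hat V-V\|_{\pi_h}>\tfrac1{20}\|r\|_{\pi_h}.$$

We now return to (1), on the torus $\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Assume that $a=\sigma\sigma'$ is uniformly positive definite, that $\sigma,f,g,r$ are Lipschitz, that $R$ is smooth, and that $O$ is a smooth domain inside a ball of radius $1/4$. Then (2) is the solution of the Hamilton-Jacobi-Bellman equation and belongs to $\mathcal C^{2,\alpha}(\bar O)$ for every $\alpha<1$ (see [FS93], [GT01]).

Let $S$ be the periodic grid of step $\delta$, with $1/\delta$ an integer. Let $\mathcal Z\subset\mathbb Z^d\setminus\{0\}$ be a finite symmetric set containing the basis vectors $e_i$. With the time step $\tau=c_0\delta^2$, for a small constant $c_0$, the uncontrolled chain is

$$P(\xi,\xi+\delta z)=c_0\big(a_z(\xi)+\delta f_z(\xi)\big)\quad(z\in\mathcal Z),\qquad \sum_z a_z\,zz'=a,\qquad\sum_z f_z\,z=f, \tag{8}$$

the remaining mass staying at $\xi$. The $a_z=a_{-z}$ are Lipschitz and positive, and the $f_z$ are bounded. Such a representation always exists [Kry12, Theorem 1.1]. The observed trajectory is not stopped at $\partial O$. The task is given by $O$, $r$, $R$, $\lambda=\beta\tau$ and

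$$A^u\phi(\xi)=\tau\sum_i g_i(\xi,u)\frac{\phi(\xi+\delta e_i)-\phi(\xi-\delta e_i)}{2\delta}.$$

Condition (7) is not assumed here. Put $t_\delta=\delta^{-2}\ln^2(1/\delta)$ if $d=2$, and $t_\delta=\delta^{-d}\ln(1/\delta)$ if $d\ge3$.

**Theorem 4 (Joint convergence in $\delta$ and $n$)** *Fix $\alpha\in(0,1)$. There is a constant $C$, independent of $\delta$ and $n$, such that for small $\delta$ the chain (8) has $\Lambda\le C$ and $t_{\rm cov}\le Ct_\delta$. If $n\ge Ct_\delta$, then with probability at least $1-\delta^2$ the matrices $\tilde P+A^u$ are stochastic and*
$$\max_{\xi\in S\cap O}|\tilde V(\xi)-V(\xi)|\le C\big(\delta^\alpha+\sqrt{t_\delta/n}\big),$$
*where $V$ is the value function (2). In particular $\tilde V\to V$ uniformly, with probability 1, along any choice $n=n(\delta)$ with $n/t_\delta\to\infty$.*

**Remark 3** *In units of time the requirement is $n\tau\gg\ln^2(1/\delta)$ in the plane, and $n\tau\gg\delta^{2-d}\ln(1/\delta)$ for $d\ge3$. Collecting $\delta^{-2}$ visits per point takes a time of order $\delta^{-d}$.*

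**Remark 4** *The knowledge of $g$ matters. Two controls with bounded drifts have transition laws at $\chi^2$-divergence $O(\delta^2)$. A method that must tell them apart separately at each point needs of order $\delta^{-2}$ visits there.*

## 4 Conclusion

The model fitted to one trajectory of a reversible chain becomes accurate, for all horizons and rewards together, within a constant multiple of the time needed to visit every state. On a grid this happens long before the drift is known at any single point.

The closest results are the blanket time theorem [DLP12], which concerns visit counts, and [CDL21], which uses multiple cover times to learn each row of $P$ in total variation. The role of the energy in temporal difference learning appears in [Oll18]. For diffusions, [Mou25] proves $H^1$ bounds for policy evaluation when the observation time is nearly linear in the number of basis functions, which is $\delta^{-d}$ on a grid. That work, like [BK23], treats samples of the diffusion itself, which we do not. Extending theorem 4 to such samples remains open, as does the exact sample complexity for chains with large $\Lambda$.

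## A Appendix: proof of theorem 1

Here $C$ denotes universal constants, and $n\ge C\theta$ with $C$ large. Let $o=X_0$. Let $\mathcal H$ be the space of functions vanishing at $o$, with inner product $\langle\phi,\psi\rangle=\frac12\sum\mu\,\Delta\phi\,\Delta\psi$ and norm $\|\cdot\|$. Both $B$ and $\tilde B$ ignore additive constants, so it suffices to work in $\mathcal H$.

Define $v_x\in\mathcal H$ by $\langle v_x,\phi\rangle=\phi(x)$, and let $\rho(x,y)=\|v_x-v_y\|$. Then $\rho^2$ is the effective resistance for the conductances $\frac12(\mu(x,y)+\mu(y,x))$, which is the commute time of the symmetrized chain. Hence $\rho^2\le t_{\rm com}$. Since $\mathcal E(1_x)\le\pi(x)$, we also have $1/\pi(x)\le t_{\rm com}$.

The theorem of [DLP12] states that, for every finite reversible chain, $t_{\rm cov}$ is within universal constants of $\gamma_2(S,\rho)^2$, where $\gamma_2$ is Talagrand's functional. In particular there are sets $\Gamma_i\subset S$, with $|\Gamma_0|=1$ and $|\Gamma_i|\le2^{2^i}$, such that $\sum_i2^{i/2}\rho(x,\Gamma_i)\le C\sqrt{t_{\rm cov}}$ for all $x$.

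Let $s=2^{j_0}$ be the least power of 2 above $\ln(10/\eta)$, and let $w_j=2^js$. Note that $s\,t_{\rm com}\le C\theta$. Put $S_0=\{o\}$ and $S_j=\{o\}\cup\Gamma_0\cup\dots\cup\Gamma_{j+j_0-1}$ for $j\ge1$. These sets increase and satisfy

$$|S_j|\le e^{w_j},\qquad \sum_{j\ge0}\sqrt{w_j}\,\rho(x,S_j)\le C\sqrt\theta,\qquad \sum_{j\ge1}e^{-w_j}\le e^{-s}. \tag{9}$$

As $S$ is finite, $S_j=S$ for large $j$.

### A.1 A martingale inequality without dimension

We use the supermartingale of [Tro11], started from a weight $D$. The weight will replace the logarithm of the dimension by the cover time. Other dimension-free bounds, for Gaussian matrices, are obtained by chaining in [vH18].

**Lemma 1** *Let $D$ be a fixed positive definite matrix, and let $Y_i$ be Hermitian martingale differences. Suppose that almost surely $\|D^{1/2}Y_iD^{1/2}\|\le b$ and $\sum_iE_{i-1}[Y_iDY_i]\preceq qI$, with $b,q>0$. Then with probability at least $1-2\,\mathrm{tr}\,e^{-D}$,*
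$$\max_k\Big\|\sum_{i\le k}Y_i\Big\|\le b+2\sqrt q .$$

*Proof.* Let $t=\min(1/b,q^{-1/2})$ and $Z_i=tD^{1/2}Y_iD^{1/2}$. Since $\|Z_i\|\le1$,
$$\ln E_{i-1}e^{Z_i}\preceq E_{i-1}e^{Z_i}-I\preceq E_{i-1}Z_i^2.$$
Lieb's theorem [Lie73] says that $M\mapsto\mathrm{tr}\exp(H+\ln M)$ is concave on positive definite matrices for each Hermitian $H$. By Jensen's inequality,
$$\mathrm{tr}\exp\Big(-D+\sum_{i\le k}(Z_i-E_{i-1}Z_i^2)\Big)$$
is therefore a positive supermartingale. With probability at least $1-\mathrm{tr}\,e^{-D}$ it stays below 1. The exponent is then negative definite, so $\sum_{i\le k}Z_i\preceq(1+t^2q)D$. Multiplying on both sides by $D^{-1/2}$ gives $\sum_{i\le k}Y_i\preceq(1/t+tq)I\preceq(b+2\sqrt q)I$. The same applies to $-Y_i$. ∎

### A.2 Estimation of the visit counts

This step adapts the chaining argument of [KKLV00] and [DLP12] to chains that need not be reversible. Let
$$L_k(x)=\pi(x)^{-1}\#\{i<k:X_i=x\},$$
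and let $n_*$ be the largest $k\le n$ with $\max_xL_k(x)\le2n$. The event $\{n_*>i\}$ depends only on $X_0,\dots,X_i$. All martingales below are stopped at $n_*$. For every function $W$ on $S$ whose values are nonnegative numbers or positive semidefinite operators,

$$\sum_{i<n_*}W(X_i)\preceq2n\sum_x\pi(x)W(x). \tag{10}$$

Let $x\neq y$, let $\rho=\rho(x,y)$, and solve $(I-P)h=1_x/\pi(x)-1_y/\pi(y)$. Then
$$\mathcal E(h)=h(x)-h(y)\le\rho\,\mathcal E(h)^{1/2},$$
so $\mathcal E(h)\le\rho^2$. By the maximum principle $h(y)\le h\le h(x)$, so the oscillation of $h$ is also at most $\rho^2$. The martingale
$$\sum_{i<k}\big(h(X_{i+1})-Ph(X_i)\big)=h(X_k)-h(o)+L_k(x)-L_k(y)$$
has increments at most $\rho^2$ and, by (10), total conditional variance at most $4n\rho^2$.

Apply lemma 1 in dimension one, with $D=3w_j$, to each pair in $S_j$ and each $j\ge1$. By (9), outside an event of probability $2e^{-s}$, all these pairs satisfy
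$$\max_{k\le n_*}|L_k(x)-L_k(y)|\le C\big(\rho\sqrt{nw_j}+\rho^2w_j\big).$$
For any $x$, let $x_j$ be a point of $S_j$ nearest to $x$. Then $\rho(x_j,x_{j-1})\le2\rho(x,S_{j-1})$. Summing over $j$ and using (9) gives $|L_k(x)-L_k(o)|\le C\sqrt{n\theta}$. As $\sum_x\pi(x)L_k(x)=k$, we obtain

$$|L_k(x)-k|\le C\sqrt{n\theta}\qquad(x\in S,\ k\le n_*). \tag{11}$$

One step increases $L_k(x)$ by at most $t_{\rm com}\le 2\theta$. If $n_*<n$, then (11) would give $\max L_{n_*+1}\le2n$, a contradiction. Moreover $L_n(o)\le L_\nu(o)+t_{\rm com}$, so $n-\nu\le C\sqrt{n\theta}$. Thus

$$n_*=n,\qquad\nu\ge n/2. \tag{12}$$

### A.3 Estimation of the symmetric part

Consider any subspaces $\{0\}=H_0\subset H_1\subset\cdots$ of $\mathcal H$ such that $\dim H_j\le e^{2w_j}$ and $v_z\in H_j$ for $z\in S_j$. Let $Q_j$ be the orthogonal projection on $H_j^\perp$, which vanishes for large $j$. The associated *weight* is
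$$D=6\sum_{j\ge0}w_jQ_j .$$
On $H_j\cap H_{j-1}^\perp$ it acts as a scalar at least $3w_j$. Also $\|Q_jv_x\|\le\rho(x,S_j)$. So (9) gives

$$\mathrm{tr}\,e^{-D}\le e^{-s},\qquad\langle v_x,Dv_x\rangle\le C\theta\quad(x\in S). \tag{13}$$

Let $D_0$ be the weight for the choice $H_j=\mathrm{span}\{v_z:z\in S_j\}$. Put
$$G(x,y)=(v_y-v_x)\otimes(v_y-v_x),\qquad G(x)=\sum_yP(x,y)G(x,y),$$
so that $G(x)\succeq0$ and $\sum_x\pi(x)G(x)=2I$.

The differences $Y=G(X_i,X_{i+1})-G(X_i)$ satisfy, by (13),
$$\|D_0^{1/2}YD_0^{1/2}\|\le C\theta,\qquad E[YD_0Y\mid X_i]\preceq C\theta\,G(X_i).$$
By (10), lemma 1 applies with $b=C\theta$ and $q=Cn\theta$. The compensator is $\sum_{i<\nu}G(X_i)=\sum_x\pi(x)L_\nu(x)G(x)$. By (11) and the positivity of $G(x)$, it is within $C\sqrt{n\theta}$ of $2\nu I$. Outside a further event of probability $2e^{-s}$,

$$\Big\|\sum_{i<\nu}G(X_i,X_{i+1})-2\nu I\Big\|\le C\sqrt{n\theta}. \tag{14}$$

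### A.4 Estimation of the antisymmetric part

We first remove a gradient, as in [KV86]. For an antisymmetric $\omega$, let $\mu(\omega)=\sum\mu\,\omega$, and let $h_\omega\in\mathcal H$ solve
$$(I-P)h_\omega(x)=\sum_yP(x,y)\omega(x,y)-\mu(\omega).$$
Testing against $h_\omega$ and using (4) gives $\|h_\omega\|\le\Lambda\|\omega\|_\mu$. The function
$$m_\omega=\omega-\mu(\omega)+\Delta h_\omega$$
is linear in $\omega$ and has three properties:

- $\sum_yP(x,y)m_\omega(x,y)=0$ for all $x$;
- $\|m_\omega\|_\mu\le3\Lambda\|\omega\|_\mu$;
- $m_\omega=0$ when $\omega=\Delta\chi$ with $\chi\in\mathcal H$, since then $h_\omega=-\chi$.

Take $\omega=\bar\phi\,\Delta\psi$, and define operators on $\mathcal H$ by
$$\langle\phi,J(x,y)\psi\rangle=\omega(x,y),\qquad\langle\phi,K(x)\psi\rangle=h_\omega(x),\qquad\langle\phi,M(x,y)\psi\rangle=m_\omega(x,y).$$
Then $J(x,y)=\frac12(v_x+v_y)\otimes(v_y-v_x)$, $K(o)=0$, and

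$$M(x,y)=J(x,y)-\mu(J)+K(y)-K(x). \tag{15}$$

Since $\bar\phi\Delta\psi+\bar\psi\Delta\phi=\Delta(\phi\psi)$, the third property shows that $M(x,y)$ is an antisymmetric operator. So $\sqrt{-1}\,M(X_i,X_{i+1})$ is a Hermitian martingale difference. This lets us put the weight on the argument that is not differentiated.

*The variance.* Let $D$ be any weight, and let $\phi_l$ be the images under $D^{1/2}$ of an orthonormal basis. Then $\sum_l\phi_l(x)^2=\langle v_x,Dv_x\rangle$, so $\sum_l\bar\phi_l^{\,2}\le C\theta$. For every $\psi$,

$$\sum_{x,y}\mu(x,y)\|D^{1/2}M(x,y)\psi\|^2=\sum_l\|m_{\bar\phi_l\Delta\psi}\|_\mu^2\le9\Lambda^2\sum_l\|\bar\phi_l\Delta\psi\|_\mu^2\le C\Lambda^2\theta\|\psi\|^2. \tag{16}$$

*The increments.* The linear form $\omega\mapsto h_\omega(x)-h_\omega(z)$ has norm at most $\Lambda\rho(x,z)$. It can thus be written $\sum\mu\,\iota\,\omega$ with $\|\iota\|_\mu\le\Lambda\rho(x,z)$. Hence
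$$|\langle\phi,(K(x)-K(z))\psi\rangle|\le\sqrt2\,\|\iota\bar\phi\|_\mu\|\psi\|.$$
Take the supremum over unit $\psi$, square, and sum over the $\phi_l$ associated with $D_0$. This bounds a Hilbert-Schmidt norm:

$$\|D_0^{1/2}(K(x)-K(z))\|_{HS}\le C\Lambda\sqrt\theta\,\rho(x,z). \tag{17}$$

We now enlarge the subspaces. For $j\ge1$, let $H_j$ be spanned, as $z$ ranges over $S_j$, by $v_z$ and the first $4^j$ right singular vectors of $D_0^{1/2}K(z)$ (all of them if there are fewer). Its dimension is at most $(1+4^j)e^{w_j}\le e^{2w_j}$. Let $Q_j$ and $D$ be the new projections and weight. Then $D\preceq D_0$.

For $z\in S_j$, the choice of singular vectors and (17) give
$$\|D_0^{1/2}K(z)Q_j\|\le2^{-j}\|D_0^{1/2}K(z)\|_{HS}\le C\Lambda2^{-j}\sqrt{\theta\,t_{\rm com}}.$$
Choosing $z$ nearest to $x$ and using (17) again, we find
$$\|D^{1/2}K(x)D^{1/2}\|^2\le6\sum_jw_j\|D_0^{1/2}K(x)Q_j\|^2\le C\Lambda^2\theta\sum_jw_j\big(\rho(x,S_j)^2+4^{-j}t_{\rm com}\big)\le C\Lambda^2\theta^2.$$
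By (13), $\|D^{1/2}J(x,y)D^{1/2}\|\le C\theta$, and the same bound holds for the average $\mu(J)$. So (15) yields $\|D^{1/2}M(x,y)D^{1/2}\|\le C\Lambda\theta$.

By (10) and (16), lemma 1 now applies with $b=C\Lambda\theta$ and $q=C\Lambda^2n\theta$. The terms $K$ in (15) cancel along the closed path. Outside a further event of probability $2e^{-s}$,

$$\Big\|\sum_{i<\nu}J(X_i,X_{i+1})-\nu\,\mu(J)\Big\|\le C\Lambda\sqrt{n\theta}. \tag{18}$$

### A.5 Accuracy of the model

The excluded events have total probability at most $6e^{-s}\le\eta$. Divide (11), taken at $k=\nu$, and (14) by $\nu\ge n/2$. This gives (i) and (ii) with error $C\sqrt{\theta/n}$. Finally,
$$\phi(x)(\psi(x)-\psi(y))=\tfrac12\Delta\phi\,\Delta\psi-\bar\phi\,\Delta\psi=\big\langle\phi,(\tfrac12G(x,y)-J(x,y))\psi\big\rangle,$$
so (14) and (18) give (iii) with error $C\Lambda\sqrt{\theta/n}$. ∎

Below, the event of theorem 1 is understood to include (12).

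## B Appendix: proofs for the algorithm

### B.1 Estimation of $\tilde V-V$ (theorem 2)

For $\phi$ vanishing outside $O$, put
$$\mathcal N(\psi;\phi)=\lambda\langle\phi,\psi\rangle_{\tilde\pi}+\tilde B(\phi,\psi)-\langle\phi,F(\psi)\rangle_{\tilde\pi}.$$
The learned equation says that $\mathcal N(\tilde V;\cdot)=0$. We have $|F(\psi+\phi)-F(\psi)|\le\max_u|A^u\phi|$, and by (7),

$$\|\phi\|_\pi\,\big\|\max_u|A^u\phi|\big\|_\pi\le\tfrac{\lambda}{\sqrt2}\|\phi\|_\lambda^2. \tag{19}$$

So (i) and (ii), with $\varepsilon\le1/10$, give
$$\mathcal N(\psi+\phi;\phi)-\mathcal N(\psi;\phi)\ge\Big(1-\varepsilon-\frac{1+\varepsilon}{\sqrt2}\Big)\lambda\|\phi\|_\lambda^2\ge\frac\lambda{10}\|\phi\|_\lambda^2 .$$
A continuous strongly monotone map in finite dimension is bijective, so $\tilde V$ exists and is unique. With $e=\tilde V-V$,

$$\lambda\|e\|_\lambda^2\le10\,|\mathcal N(V;e)|. \tag{20}$$

*Part (a).* The expression $\mathcal N(V;e)$ vanishes if $\tilde\pi,\tilde B$ are replaced by $\pi,B$. By (i), (iii) and (7),
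$$|\mathcal N(V;e)|\le\varepsilon\Big(\lambda\|e\|_\pi\|V\|_\pi+\sqrt{\mathcal E(e)\mathcal E(V)}+\|e\|_\pi\|F(V)\|_\pi\Big)\le C\varepsilon\lambda\|e\|_\lambda\big(\|V\|_\lambda+\|r_{\max}\|_\pi\big).$$
With (20) this bounds $\|e\|_\lambda$. If $R=0$, testing (6) against $V$ and using (19) gives $(1-2^{-1/2})\|V\|_\lambda\le\|r_{\max}\|_\pi$.

*Part (b).* Use (i) and (ii) with $\varepsilon=1/10$. Fix $z\notin O$, so that $e(z)=0$, and let $\zeta_i=V(X_{i+1})-PV(X_i)$. Then
$$\mathcal N(V;e)=\langle e,(P-\tilde P)V\rangle_{\tilde\pi}=-\frac1\nu\Big\langle e-e(o),\sum_{i<\nu}\zeta_i(v_{X_i}-v_z)\Big\rangle .$$
The sum is a martingale in $\mathcal H$. By (10), its mean square norm at time $n_*$ is at most $4n\,t_{\rm com}\mathcal E(V)$. By Doob's inequality its norm never exceeds $(4n\,t_{\rm com}\mathcal E(V)/\eta)^{1/2}$, except with probability $\eta$. Now apply (12) and (20).

*The feedback.* In both parts, $W=V-V^{\tilde u}$ vanishes outside $O$ and satisfies on $O$
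$$(\lambda+I-P-A^{\tilde u})W=F(V)-F(\tilde V)+A^{\tilde u}e.$$
By (7) the right side has $L^2(\pi)$ norm at most $3\lambda\|e\|_\lambda$. Testing against $W$ and using (19) gives $\|W\|_\lambda\le C\|e\|_\lambda$. ∎

### B.2 The lower bound (theorem 3)

The chain $P_h$ is reversible for $\pi_h\propto\pi/h$. It is obtained from $P$ by inserting waiting steps, at most one per step on average, which gives the bounds on its cover time.

If $P$ visited all states within $n$ steps with probability at least $1/2$ from every initial state, we would have $t_{\rm cov}\le2n$. So from some initial state it misses a state with probability greater than $1/2$. The same is then true of every $P_h$.

Draw $h$ uniformly. When some state is missed, let $x$ be the first one in a fixed order. The likelihood does not involve $h(x)$, so given the data $h(x)$ is still uniform. The task $O=\{x\}$, $r=1_x$, $R=0$, $\lambda=1-P(x,x)$ has
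$$V(x)=\frac1{1+h(x)}\in\Big\{\frac12,\frac23\Big\}.$$
With conditional probability at least $1/2$, any estimate of $V(x)$ is therefore wrong by at least $1/12$. Since $\|r\|_{\pi_h}^2=\pi_h(x)$, the error then exceeds $\|r\|_{\pi_h}/20$. The failure probability averaged over $h$ is at least $1/4$, so it is at least $1/4$ for some $h$. ∎

### B.3 A sufficient condition for a uniform bound

From now on $S$ is the grid, and the constants $c,C$ may depend on the data of theorem 4. An *edge* is a pair $(\xi,\xi+\delta z)$ with $z\in\mathcal Z$. Put
$$\|\phi\|_p^p=\delta^d\sum_\xi|\phi|^p,\qquad\|\nabla\phi\|_p^p=\delta^d\sum_{\rm edges}|\Delta\phi/\delta|^p.$$
The isoperimetric inequality of the grid [BL91] gives the Sobolev inequality $\|\phi\|_{d/(d-1)}\le C\|\nabla\phi\|_1$ for functions vanishing on at least half of $S$. The next lemma is Stampacchia's truncation argument [Sta65].

**Lemma 2** *Suppose that $\chi\le0$ on at least half of $S$, and that $\phi_k=(\chi-k)^+$ satisfies $\|\nabla\phi_k\|_2^2\le b\|\nabla\phi_k\|_1$ for all $k\ge0$. Then $\chi\le Cb$.*

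*Proof.* Let $m(k)=\delta^d\#\{\chi>k\}$ and $y(k)=\|\phi_k\|_1$, so that $y'=-m$. By the Cauchy-Schwarz inequality $\|\nabla\phi_k\|_1^2\le Cm\|\nabla\phi_k\|_2^2$, hence $\|\nabla\phi_k\|_1\le Cbm$. The Hölder and Sobolev inequalities give $y\le Cb\,m^{1+1/d}$. So $y(0)\le Cb$, and $(y^{1/(d+1)})'\le-c\,b^{-d/(d+1)}$ as long as $y>0$. Thus $y$ vanishes at some $k\le Cb$. ∎

### B.4 Estimation of $\pi$, $\Lambda$ and $t_{\rm cov}$ on the grid

Let $p=\delta^{-d}\pi$. On edges, $P(x,y)\ge c$ and $|P(x,y)-P(y,x)|\le C\delta$. In particular $p(y)\ge c\,p(x)$ on every edge. Invariance of $\pi$ gives, for every function $\Phi$,
$$\sum\big(p(y)P(y,x)-p(x)P(x,y)\big)\Delta\Phi=0.$$
Separating the symmetric and antisymmetric parts of $P$, we obtain

$$\sum_{\rm edges}\big(P(x,y)+P(y,x)\big)\Delta p\,\Delta\Phi\le C\delta\sum_{\rm edges}p(x)|\Delta\Phi|. \tag{21}$$

*The invariant law.* Let $p_0$ be a median of $p$, let $\chi=\ln(p/p_0)$, and take $\Phi=(e^{-k}/p_0-1/p)^+$. This is a nondecreasing function of $p$. On each edge $p(x)|\Delta\Phi|$ is comparable to $|\Delta\phi_k|$, and $|\Delta p|\ge c\,p(x)|\Delta\phi_k|$. So (21) gives $\|\nabla\phi_k\|_2^2\le C\|\nabla\phi_k\|_1$, and lemma 2 gives $\chi\le C$. The choice $\Phi=-(1/p-e^k/p_0)^+$ bounds $-\chi$ in the same way. Since $p$ has mean 1,

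$$c\le p\le C,\qquad c\,\delta^2\|\nabla\phi\|_2^2\le\mathcal E(\phi)\le C\delta^2\|\nabla\phi\|_2^2. \tag{22}$$

*The asymmetry.* Let $\pi(h)=0$, and put
$$I_1=\sum_{\rm edges}\overline{h^2}\,(\Delta p)^2,\qquad I_2=\sum_{\rm edges}\big((\Delta h)^2+\delta^2\,\overline{h^2}\big).$$
Take $\Phi=ph^2$ in (21), for which $\Delta\Phi=\overline{h^2}\Delta p+2\bar p\,\bar h\,\Delta h$. The Cauchy-Schwarz inequality gives $I_1\le C\sqrt{I_1I_2}+CI_2$, so $I_1\le CI_2$. The Poincaré inequality on the torus and (22) give $\delta^dI_2\le C\mathcal E(h)$.

On edges, $\mu\ge c\delta^d$ and $|\mu(x,y)-\mu(y,x)|\le C\delta^d(|\Delta p|+\delta)$. Hence (5) is at most $C(\delta^d(I_1+I_2))^{1/2}\|\omega\|_\mu$ in absolute value. This proves $\Lambda\le C$.

*The cover time.* Let $\kappa=\ln(1/\delta)$ if $d=2$ and $\kappa=1$ if $d\ge3$, so that $t_\delta=\delta^{-d}\kappa\ln(1/\delta)$. In the nearest-neighbour torus with unit conductances, effective resistances are at most $C\kappa$ [LP17, chapter 10]. By (22), $t_{\rm com}\le C\delta^{-d}\kappa$. By (3), $t_{\rm cov}\le\theta\le Ct_\delta$ for $\eta=\delta^2/2$.

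### B.5 Convergence of the algorithm (theorem 4)

Work on the event of theorem 1, with $\eta=\delta^2/2$ and a small fixed accuracy. Applying (iii) to $1_x$ and $1_y$, together with (i), shows that $\tilde P(x,y)\ge c$ on edges. The entries of $A^u$ are $O(\delta)$, are carried by edges, and have zero row sums. So $\tilde P+A^u$ is stochastic for small $\delta$, and $\tilde V$ is well defined.

Extend the function $V$ of (2) from $\bar O$ to a $\mathcal C^{2,\alpha}$ function on the torus. Put $N=(\tilde P-P)V$ and $\epsilon=\sqrt{t_\delta/n}$.

*The noise.* We claim that, outside a further event of probability $\delta^2/2$,

$$|\langle\phi,N\rangle_{\tilde\pi}|\le C\delta^2\epsilon\,\|\nabla\phi\|_1\quad\text{for all $\phi$ vanishing outside }O. \tag{23}$$

We have $\langle\phi,N\rangle_{\tilde\pi}=\nu^{-1}\sum_{i<\nu}\phi(X_i)\zeta_i$, where $\zeta_i=V(X_{i+1})-PV(X_i)=O(\delta)$. In the nearest-neighbour torus, let $j_x$ be the unit current flow from $y$ to $x$, averaged over $y\in S$. With $\ell$ ranging over the positively oriented nearest-neighbour edges,
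$$\phi(x)=\delta^d\sum_y\phi(y)+\sum_\ell j_x(\ell)\Delta\phi(\ell).$$
One has $|j_x(\ell)|\le1$ and $\sum_\ell j_x(\ell)^2\le C\kappa$. By translation invariance, also $\sum_xj_x(\ell)^2\le C\kappa$.

The martingale $\sum_ij_{X_i}(\ell)\zeta_i$ thus has increments $O(\delta)$ and, by (10), total conditional variance at most $Cn\delta^{d+2}\kappa$. The martingale $\sum_i\zeta_i$ has increments $O(\delta)$ and total conditional variance at most $Cn\delta^2$. Lemma 1 with $D=C\ln(1/\delta)$ and a union bound give, for all $\ell$,
$$\Big|\sum_{i<\nu}j_{X_i}(\ell)\zeta_i\Big|\le C\delta^{d+1}\sqrt{nt_\delta},\qquad\Big|\sum_{i<\nu}\zeta_i\Big|\le C\delta^2\sqrt{nt_\delta}.$$
Since $\nu\ge n/2$ and $\|\phi\|_1\le C\|\nabla\phi\|_1$, claim (23) follows.

*The error equation.* Let $e=\tilde V-V$. At each point, $F(\tilde V)-F(V)$ lies between the values of $A^ue$ for the two maximizing controls. It therefore equals $Ae$, where each row of $A$ is a convex combination of the corresponding rows of the $A^u$. The matrix $Q=\tilde P+A$ is stochastic.

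By (8), Taylor's formula and the Hamilton-Jacobi-Bellman equation, $V$ satisfies the equation in (6) on $O$ up to $O(\delta^{2+\alpha})$. Subtracting,
$$(\lambda+I-Q)e=N+O(\delta^{2+\alpha})\quad\text{on }O.$$
At the points outside $O$ that can be reached from $O$ in one step, $|e|=|R-V|\le C\delta$.

*The uniform bound.* For a large constant $C_1$, let $\chi$ solve
$$(C_1\delta^2+I-Q)\chi=N\ \text{ on }O,\qquad\chi=0\ \text{ outside }O.$$
Let $\phi=(\chi-k)^+$ with $k\ge0$. As $Q$ is stochastic, $(C_1\delta^2+I-Q)\phi\le N$ wherever $\phi>0$. Multiply by $\tilde\pi\phi$ and sum. By (i), (ii), (22) and (23),
$$c\big(C_1\|\phi\|_2^2+\|\nabla\phi\|_2^2\big)\le C\|\phi\|_2\|\nabla\phi\|_2+C\epsilon\|\nabla\phi\|_1,$$
with $c,C$ independent of $C_1$. For $C_1$ large, this gives $\|\nabla\phi\|_2^2\le C\epsilon\|\nabla\phi\|_1$. Lemma 2, applied to $\chi$ and likewise to $-\chi$, yields $|\chi|\le C\epsilon$.

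Finally,
$$(\lambda+I-Q)(e-\chi)=(C_1\delta^2-\lambda)\chi+O(\delta^{2+\alpha})\quad\text{on }O.$$
Since $\lambda=\beta c_0\delta^2$, the maximum principle gives $|e-\chi|\le C(\epsilon+\delta^\alpha)$ on $O$, which proves the bound. The failure probabilities $\delta^2$ are summable over integer values of $1/\delta$, so the last assertion follows from the Borel-Cantelli lemma. ∎
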